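# Stochastic Complexity for Lossy Compression of Continuous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A *lossless* code can match the maximum-likelihood code-length of a smooth $k$-parameter family on every string to within $(k/2)\log n+O(1)$, and no code does better. For *lossy* codes at distortion level $D$, the likelihood of a string $\mathbf x$ is replaced by the probability of its distortion-ball $B(\mathbf x,D)$, and the minimax regret becomes

$$\mathcal R_n(\Theta):=\inf_{\text{codes}}\ \sup_{\mathbf x}\Big[\,l(\mathbf x)+\log\sup_{Q\in\Theta}Q^n(B(\mathbf x,D))\Big].$$

For deterministic codes and $k$-parameter i.i.d. families we prove that

$$\mathcal R_n(\Theta)=\Big(\frac k2+2+o(1)\Big)\log n$$

in two settings. The first is squared error on $\mathbb R^d$, for regular families with uniformly bounded support. The second is a smooth distortion measure on a cube with a finite reproduction alphabet, under a nondegeneracy condition. The case $k=0$ shows that the price of turning a single measure into a lossy code is $(2+o(1))\log n$. Shared randomness lowers the regret to at most $(k/2+1)\log n+O(1)$. The converse rests on a local covering inequality and requires a continuous source alphabet.

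## 1 Introduction

The minimum description length (MDL) principle judges a model by the length of the description it gives to the data. For lossless descriptions this length is known precisely. Kraft's inequality turns any measure into a code at a cost of at most one bit. Up to that bit, the least worst-case excess of a code over the maximum-likelihood code-length of a family $\Theta$ is, by Shtarkov's theorem [16],

$$\mathcal S_n(\Theta):=\log\sum_{\mathbf y}\ \sup_{Q\in\Theta}Q^n(\mathbf y).\tag{1.1}$$

For smooth $k$-parameter families this is $(k/2)\log n+O(1)$, and adding it to the maximum-likelihood code-length gives Rissanen's *stochastic complexity* [15]. No source distribution enters these statements. [Logarithms are natural, lengths are in nats, and boldface letters are strings of length $n$.]

In lossy compression, Kontoyiannis and Zhang [6] identified the ideal code-length associated with a measure $W$ on reproduction strings as

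$$l(\mathbf x)\approx-\log W(B(\mathbf x,D)).\tag{1.2}$$

Harrison and Kontoyiannis [5] read the ball probability as a likelihood, proved that its maximizers are consistent, and proposed to build a lossy MDL principle on it. They observed that the passage from measures to codes in (1.2) is only asymptotic. It holds almost surely with respect to a source, and up to $O(\log n)$.

A lossy stochastic complexity therefore requires answers to two questions. What does it cost to turn a measure into a code that satisfies (1.2) on *every* string? And what does it cost to match the maximized lossy likelihood of a whole family?

In the two settings of Section 2, and under the conditions of Section 3, the answers are $2\log n$ and

$$\frac k2\log n+2\log n,\tag{1.3}$$

up to $o(\log n)$. The first term of (1.3) pays for the parameter. One $\log n$ pays for telling the decoder which of about $n$ possible code-lengths is in use. The other pays for overlap: distortion-balls that miss no string must cover typical strings about $n$ times. This last cost disappears when codebooks are random, so no argument that also applies to random codebooks can establish it.

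**Earlier work.** Second-order properties of lossy likelihoods and lossy MDL estimators are studied in [9]. Logarithmic bounds on the *expected* redundancy appear in [17] and [6], and the universal case is surveyed in [10]. Fan [4] recently found the exact expected redundancy for a known memoryless source, under regularity conditions.

The closest result is due to Merhav [11]. For finite alphabets with $k+1$ reproduction letters, he constructs a code whose length exceeds $n$ times the empirical rate-distortion function by at most $(\frac{k+1}2+2+\epsilon)\log n$. The lossy likelihood typically accounts for $\frac12\log n$ of this, so his bound has the form (1.3). Our upper bounds adapt such random covering arguments to continuous data. Our main contribution is the converse, for which we know of no precedent with this coefficient.

The converse borrows three ideas. The change of measure, followed by a two-dimensional concentration bound, is used in [4]. The overlap phenomenon was discovered for coverings of Euclidean space by equal balls by Coxeter, Few and Rogers [2]. Moving orthogonally to all tight constraints while controlling an exponential potential is a technique from discrepancy theory [1][7][8].

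## 2 The Codes-Measures Correspondence for Individual Strings

Let $S$ and $T$ be the source and reproduction alphabets, let $\rho:S\times T\to[0,\infty)$, and put

$$B(\mathbf x,D):=\Big\{\mathbf y\in T^n:\ \sum_{i=1}^n\rho(x_i,y_i)\le nD\Big\}.$$

A *code* consists of a countable codebook $\mathcal C\subset T^n$, the lengths $L(\mathbf y)$ of a uniquely decodable description of $\mathcal C$, and a rule assigning to each $\mathbf x\in S^n$ a codeword $\mathbf y\in\mathcal C\cap B(\mathbf x,D)$. We then set $l(\mathbf x):=L(\mathbf y)$. Kraft's inequality gives $\sum_{\mathcal C}e^{-L(\mathbf y)}\le1$, and any lengths satisfying it can be realized to within $\log2$. The regret $\mathcal R_n(\Theta)$ is defined as in the abstract, with $\log0=-\infty$.

We consider two settings.

- **Setting A.** $S=T=\mathbb R^d$, $\rho(x,y)=|x-y|^2$, and $D>0$.
- **Setting B.** $S=[-1,1]^d$, $2\le|T|<\infty$, each $\rho(\cdot,y)$ is $C^3$, and $\max_x\min_y\rho(x,y)<D$.

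Throughout, $n$ is sufficiently large and $\Lambda:=\log n$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

**Theorem 2.1. (Converse Kraft inequality for all strings)** *In Setting A, fix $b>0$ and let $W$ be any probability measure on $\{|\mathbf y|\le b\sqrt n\}$. In Setting B, put $b=0$ and let $W$ be any probability measure on $T^n$. There is a code with*

$$l(\mathbf x)\le-\log W(B(\mathbf x,D+b/n))+2\log n+\log\log n+C\qquad\text{for all }\mathbf x\in S^n,$$

*where $C$ does not depend on $W$.*

*Proof.* Write $B_s(\mathbf x):=B(\mathbf x,D+s/n)$. In Setting B let $\mathcal X=S^n$. In Setting A let $\mathcal X$ be a ball of radius $C\sqrt n$ outside which $W(B_b(\mathbf x))=0$. Strings outside $\mathcal X$ are flagged and described by any code.

We first find a constant $\delta>0$ and a probability measure $W'$ with

$$W'(B_{-2\delta}(\mathbf x))\ge c\max\{W(B_b(\mathbf x)),\,e^{-Cn}\},\qquad\mathbf x\in\mathcal X.\tag{2.1}$$

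In Setting A take $\delta=1/2$ and let $\xi\sim N(0,I/(nd))$. If $nD/2\le|\mathbf x-\mathbf y|^2\le nD+b$, then with probability at least $c$ we have $2\langle\mathbf x-\mathbf y,\xi\rangle\ge b+3$ and $|\xi|^2\le2$, so that $\mathbf y+\xi\in B_{-1}(\mathbf x)$. If $|\mathbf x-\mathbf y|^2<nD/2$, the event $|\xi|^2\le2$ suffices. Let $W'$ be the average of $W$ convolved with the law of $\xi$ and the uniform law on a large ball of radius $O(\sqrt n)$.

In Setting B take $4\delta=D-\max_x\min_y\rho(x,y)$. If $\mathbf y\in B_0(\mathbf x)\setminus B_{-2\delta}(\mathbf x)$, then at least $cn$ positions have $\rho(x_i,y_i)\ge D-2\delta$. Putting the best letter in any one of them saves $2\delta$. Let $W'$ be the average of three measures: $W$, the uniform law, and $W$ with one random position overwritten by a random letter. This gives (2.1) in both settings.

Next, choose a net in $\mathcal X$ of mesh $c/\sqrt n$ and size at most $e^{Cn\Lambda}$. Each $\mathbf x\in\mathcal X$ then has a net point $\mathbf z$ with

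$$B_{-2\delta}(\mathbf x)\subset B_{-\delta}(\mathbf z)\subset B_0(\mathbf x).$$

For each integer $0\le j\le Cn$, draw a list of $\lceil C'n\Lambda e^j\rceil$ independent strings from $W'$. For $C'$ large, a union bound gives a realization in which, for every $j$, list $j$ meets each set $B_{-\delta}(\mathbf z)$ of $W'$-measure at least $e^{-j}$. Describe $\mathbf x$ by $j=\lceil-\log W'(B_{-2\delta}(\mathbf x))\rceil$ and a position in list $j$. This costs at most $j+\log n+\log(n\Lambda)+C$. ∎

## 3 Lossy Stochastic Complexity

We begin with Setting A. Let $\mathcal K_b$ be the weakly compact set of probability measures on $\{|y|\le b\}$ with $E|Y-EY|^2\ge1/b$. Writing $\hat Q$ for the characteristic function, put

$$\|Q-Q'\|_b:=\sup_{|\xi|\le b}|\hat Q(\xi)-\hat Q'(\xi)|.$$

We allow parameters that reweight a distribution as well as parameters that move it. Let $\theta=(\sigma,\tau)$ range over a product of compact sets in $\mathbb R^{k_1}$ and $\mathbb R^{k_2}$. Let $Q_\theta$ be the law of $h(Z,\tau)\in\mathbb R^d$, where $Z$ has density $q(\cdot,\sigma)$ with respect to some measure $\mu$. We call $\Theta=\{Q_\theta\}$ *regular of dimension* $k=k_1+k_2\ge0$ if the following hold.

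- **(R1)** The densities have the usual lossless regret: $\int\sup_\sigma\prod_iq(z_i,\sigma)\,d\mu^n=O(n^{k_1/2})$.
- **(R2)** The map $h$ and its first two $\tau$-derivatives are bounded, uniformly in $z$, on a neighborhood of the parameter set.
- **(R3)** For some $b,c>0$ and all $\theta,\theta'$ in some ball of the parameter set, $Q_\theta\in\mathcal K_b$ and $\|Q_\theta-Q_{\theta'}\|_b\ge c|\theta-\theta'|$.

**Theorem 3.1. (Stochastic complexity under squared error)** *In Setting A, every regular family of dimension $k$ satisfies*

$$\Big(\frac k2+2\Big)\log n-C\sqrt{\log n}\ \le\ \mathcal R_n(\Theta)\ \le\ \Big(\frac k2+2\Big)\log n+\log\log n+C.$$

For a slope $\lambda>0$ and a probability measure $Q$ on $T$, define in either setting

$$f(x):=\int e^{-\lambda\rho(x,y)}Q(dy),\qquad a(x,y):=-\lambda\rho(x,y)-\log f(x),$$

$$Q_x(dy):=e^{a(x,y)}Q(dy),\qquad\bar\rho(x):=\int\rho(x,y)\,Q_x(dy).$$

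In Setting B we call a fully supported $Q$ *nondegenerate* if there are $\lambda>0$ and a source law $P_0$ with positive density on $S$ such that

$$\int e^{a(x,y)}P_0(dx)=1\quad(y\in T),\qquad\int\bar\rho\,dP_0=D,\tag{3.1}$$

and the $|T|+2$ functions $e^{a(\cdot,y)}$, $\bar\rho$, $\log f$ are linearly independent on $S$. Equations (3.1) are the usual conditions for $Q$ to be the optimal reproduction distribution of $P_0$.

**Theorem 3.2. (Stochastic complexity for finite reproduction alphabets)** *Consider Setting B.*

*(i) If $\Theta$ is any nonempty family whose closure consists of nondegenerate distributions, then*

$$\mathcal R_n(\Theta)=\mathcal S_n(\Theta)+2\log n+O(\log\log n).$$

*(ii) If at least one nondegenerate distribution exists and $\Theta$ is the set of all distributions on $T$, then, with $k=|T|-1$,*

$$\mathcal R_n(\Theta)=\Big(\frac k2+2\Big)\log n+O(\log\log n).$$

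*Proof of the upper bounds.* In Setting B, apply Theorem 2.1 to $W(\mathbf y)=e^{-\mathcal S_n(\Theta)}\sup_{Q\in\Theta}Q^n(\mathbf y)$. For the full simplex, $\mathcal S_n=(k/2)\log n+O(1)$ [16].

In Setting A, draw $\mathbf Z$ from the density proportional to $\sup_\sigma\prod_iq(z_i,\sigma)$. Independently, draw $\tau'$ uniformly from a small neighborhood of the set of values of $\tau$. Let $W$ be the law of $(h(Z_i,\tau'))_{i\le n}$.

Suppose that $(h(z_i,\tau))_i\in B(\mathbf x,D)$. Then $\sum_i|x_i|\le Cn$, so the function $\tau'\mapsto\sum_i|x_i-h(z_i,\tau')|^2$ has Hessian $O(n)$. Its linear term at $\tau$ is nonpositive on at least half of the ball $|\tau'-\tau|\le n^{-1/2}$, and there the function is at most $nD+C$. Integrating over $\mathbf z$ and using (R1),

$$W(B(\mathbf x,D+C/n))\ge c\,n^{-k/2}\,Q_\theta^n(B(\mathbf x,D))\qquad\text{for all }\mathbf x,\theta.$$

Now apply Theorem 2.1. ∎

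The lower bounds are proved in Sections 4 and 5.

### 3.1 Remarks about Theorems 3.1 and 3.2

**Examples.** A single compactly supported $Q$, other than a point mass, is a regular family with $k=0$. So the coefficient 2 in Theorem 2.1 is sharp for *every* such product measure.

Other regular families, on compact parameter sets with interior, are:

- location-scale families of a bounded nonconstant random vector;
- minimal exponential families with bounded statistics on a bounded set;
- all distributions with at most $m\ge2$ atoms in a cube, where $k=m(d+1)-1$.

In each case, at a generic interior parameter, every directional derivative of $\hat Q_\theta$ is a nonzero entire function of $\xi$. Finitely many frequencies then give an immersion, which implies (R3).

For Setting B, take $S=[-1,1]$, $T=\{\pm\frac12\}$, squared error and $\frac14<D<\frac7{12}$, with $P_0$ and $Q$ uniform. The functions in question are

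$$1\pm\tanh\lambda x,\qquad x^2+\tfrac14-x\tanh\lambda x,\qquad\log\cosh\lambda x-\lambda(x^2+\tfrac14).$$

They are linearly independent, and (3.1) holds for a suitable $\lambda$.

**Randomization.** Suppose the encoder and decoder share an infinite i.i.d. list drawn from the measure $W'$ in (2.1). The index $i$ of the first match can be described in $(1+1/n)\log i+\log(n+1)+C$ nats, and $E\log i\le-\log W'(B(\mathbf x,D))\le Cn$. So the expected regret on every string is at most $(k/2+1)\log n+C$. Thus determinism costs at least $(1-o(1))\log n$, whereas in lossless coding it costs at most one bit.

**Penalization.** Given finitely many regular families $\Theta_j$ of dimensions $k_j$, one code achieves

$$\min_j\Big[-\log\sup_{Q\in\Theta_j}Q^n(B(\mathbf x,D))+\frac{k_j}2\log n\Big]+2\log n+O(\log\log n)$$

on all strings, and by Theorem 3.1 none of the coefficients can be lowered. The term $2\log n$ is common to all models. So $(k/2)\log n$ is the operationally correct penalty for lossy MDL among these families.

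**Bounded support.** This hypothesis cannot simply be dropped. The one-parameter Gaussian family $\{N(0,s^2I):1\le s\le2\}$ has regret at most $2\log n+O(\log\log n)$, rather than $\frac52\log n$.

Indeed, its maximized lossy likelihood is a nonincreasing function $p(|\mathbf x|)$. Cut $\{|\mathbf x|\le C\sqrt n\}$ into $O(n)$ shells of width $n^{-1/2}$. On a shell of inner radius $r$, the maximizer at radius $r$ gives mass at least $p(r)$ to every $B_C(\mathbf x)$. The proof of Theorem 2.1 therefore covers the shell with a *single* list of $Cn\Lambda/p(r)$ words. For larger $\mathbf x$ we have $-\log p\ge c|\mathbf x|^2$, and rounding to a cubic lattice is already cheaper than this.

## 4 A Local Covering Inequality

The next lemma concerns functions $e^{u_j}$ that are almost superharmonic and whose logarithms have strongly negative Laplacian. If their maximum stays above 1 on a small ball, then a slightly modified sum of them is nearly $n$ at its center.

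**Lemma 4.1. (Overlap)** *Fix $K\ge1$ and put $\epsilon=1/\Lambda$. Let $\mathcal D$ be a closed ball with center $x_0$ and radius $\Lambda$ in a Euclidean space of dimension at most $Kn$. Let $u_j$ be finitely many $C^2$ functions that satisfy, throughout $\mathcal D$,*

$$\|\nabla^2u_j\|_{\rm op}\le K,\qquad\Delta u_j\le-n/K,\qquad\Delta u_j+|\nabla u_j|^2\le\epsilon n.\tag{4.1}$$

*If $\max_ju_j\ge0$ on $\mathcal D$ and $n\ge n_0(K)$, then*

$$\sum_je^{(1+\epsilon)u_j(x_0)}\ge e^{-13K^3}\,\frac n\Lambda.$$

*Proof.* Put $\alpha=1+\epsilon$ and $\eta=13K^3\epsilon$, and define

$$\Phi:=\frac1\alpha\log\sum_je^{\alpha u_j},\qquad\Psi(x):=\Phi(x)+\eta\max_ju_j(x)+\epsilon|x-x_0|^2.$$

Note that $\Phi\ge\max_ju_j\ge0$. Let $z$ minimize $\Psi$ on $\mathcal D$, and let $\mathcal I$ be the set of indices attaining $\max_ju_j(z)$. We claim that

$$\Psi(z)\ge\alpha^{-1}\log(\epsilon n).\tag{4.2}$$

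If $z$ is on the boundary, then $\Psi(z)\ge\epsilon\Lambda^2=\log n$. If $|\mathcal I|\ge\epsilon n$, then $\Phi(z)\ge\alpha^{-1}\log(\epsilon n)$. It remains to rule out an interior minimum with $|\mathcal I|<\epsilon n$.

In that case, let $\xi$ be a standard Gaussian vector in the subspace orthogonal to all $\nabla u_j(z)$ with $j\in\mathcal I$. Divide the inequality $\Psi(z+s\xi)+\Psi(z-s\xi)-2\Psi(z)\ge0$ by $s^2$ and let $s\to0$. This gives, at $z$,

$$\xi^{\mathsf T}\nabla^2\Phi\,\xi+2\epsilon|\xi|^2+\eta\max_{j\in\mathcal I}\xi^{\mathsf T}\nabla^2u_j\,\xi\ \ge\ 0.\tag{4.3}$$

With probability weights $\pi_j\propto e^{\alpha u_j(z)}$,

$$\nabla^2\Phi\preceq\sum_j\pi_j\big(\nabla^2u_j+\alpha\nabla u_j\nabla u_j^{\mathsf T}\big).$$

Restricting $\nabla^2u_j$ to the subspace changes its trace by at most $K|\mathcal I|\le K\epsilon n$. Also, (4.1) gives $|\nabla u_j|^2\le(K^2+1)n$. Hence the first two terms of (4.3) have total expectation at most

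$$\epsilon n+K\epsilon n+(K^2+1)\epsilon n+2K\epsilon n\le6K^2\epsilon n.$$

Each quadratic form $\xi^{\mathsf T}\nabla^2u_j\,\xi$ has mean at most $-n/K+K\epsilon n$ and variance at most $2K^3n$. The expected maximum of finitely many variables is at most their largest mean plus the square root of the sum of their variances. So

$$E\max_{j\in\mathcal I}\xi^{\mathsf T}\nabla^2u_j\,\xi\le-\frac nK+K\epsilon n+n\sqrt{2K^3\epsilon}\le-\frac n{2K}.$$

The left side of (4.3) thus has expectation at most $(6-\frac{13}2)K^2\epsilon n<0$. This contradiction proves (4.2).

Finally, $(1+\eta)\Phi(x_0)\ge\Psi(x_0)\ge\Psi(z)$, so

$$e^{\alpha\Phi(x_0)}\ge(\epsilon n)^{1/(1+\eta)}\ge\epsilon n\cdot n^{-\eta}=e^{-13K^3}\epsilon n.\qquad∎$$

### 4.1 From Overlap to Regret

In this subsection $S=\mathbb R^d$ and $\lambda>0$ is fixed. Given $Q$, put

$$J(\mathbf x):=-n\lambda D-\sum_i\log f(x_i),\qquad v_{\mathbf y}(\mathbf x):=\lambda\Big(nD-\sum_i\rho(x_i,y_i)\Big),$$

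$$u_{\mathbf y}(\mathbf x):=J(\mathbf x)+v_{\mathbf y}(\mathbf x)=\sum_ia(x_i,y_i).$$

Thus $\mathbf y\in B(\mathbf x,D)$ exactly when $v_{\mathbf y}(\mathbf x)\ge0$. Let $H(\mathbf x)$ and $V(\mathbf x)$ be the mean and variance of $\sum_i\rho(x_i,Y_i)-nD$ for independent $Y_i\sim Q_{x_i}$. Let $\mathcal D_{\mathbf x}$ be the ball of radius $\Lambda$ about $\mathbf x$ in the affine subspace through $\mathbf x$ orthogonal to $\nabla J(\mathbf x)$ and $\nabla H(\mathbf x)$.

A *test* is a triple $(Q,P,G)$, where $Q\in\Theta$, $P$ is a probability measure on $S$, and $G\subset S^n$ is a Borel set with $P^n(G)\ge3/4$. Each test has its own functions $a,J,u_{\mathbf y},H,V$, and its own measures

$$\nu_{\mathbf y}(d\mathbf x):=e^{u_{\mathbf y}(\mathbf x)}P^n(d\mathbf x).$$

**Proposition 4.2. (General converse)** *Fix $K\ge1$. Suppose that $N$ tests, $1\le N\le n^K$, satisfy the following conditions for every $\mathbf y\in T^n$.*

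*(a) The second and third $x$-derivatives of $a$ and of $\log f$ are bounded by $K$, and $\nu_{\mathbf y}(S^n)\le2$.*

*(b) If $\mathbf x\in G$ and $\mathbf x'\in\mathcal D_{\mathbf x}$, then $Q^n(B(\mathbf x',D))\ge e^{-J(\mathbf x')}/(K\sqrt n)$. If also $\mathbf y\in B(\mathbf x',D)$, then $v_{\mathbf y}(\mathbf x)\ge-K\Lambda\sqrt n$.*

*(c) We have $\nu_{\mathbf y}(F_{\mathbf y})\le e^{-n^{3/4}}$, where $F_{\mathbf y}$ is the set of $\mathbf x\in G$ with $v_{\mathbf y}(\mathbf x)\ge-K\Lambda\sqrt n$ that violate one of*

$$\Delta u_{\mathbf y}(\mathbf x)\le-n/K,\qquad\Delta u_{\mathbf y}(\mathbf x)+|\nabla u_{\mathbf y}(\mathbf x)|^2\le n/(2\Lambda).\tag{4.4}$$

*(d) For every real $L$,*

$$\sum_{\rm tests}\nu_{\mathbf y}\big(G\cap\{|v_{\mathbf y}|\le3\Lambda^3,\ |J-L|\le3\Lambda^3\}\big)\le K\Lambda^6/n.$$

*Then $\mathcal R_n(\Theta)\ge\log N+\frac32\Lambda-7\log\Lambda-C$, where $C$ depends only on $K$ and $d$.*

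*Proof.* Take a code with regret at most $r$. We may assume $0\le r\le(K+2)\Lambda$, since a smaller $r$ can be increased and a larger one already satisfies the conclusion. Put $r'=r+\log(K\sqrt n)$.

*Step 1: a typical center.* Fix a test, and let $w_{\mathbf y}(\mathbf x):=e^{u_{\mathbf y}(\mathbf x)-L(\mathbf y)}$ for $\mathbf y\in\mathcal C$. By (a), (c) and the inequalities of Kraft and Markov, with $P^n$-probability at least $1/2$,

$$\mathbf x\in G,\qquad\sum_{\mathbf y}w_{\mathbf y}(\mathbf x)\le10,\qquad\sum_{\mathbf y}w_{\mathbf y}(\mathbf x)1_{F_{\mathbf y}}(\mathbf x)\le e^{-n^{2/3}}.\tag{4.5}$$

Fix such an $\mathbf x$. By (a) and the choice of subspace, $|J-J(\mathbf x)|\le C\Lambda^2$ on $\mathcal D_{\mathbf x}$.

*Step 2: the codewords used nearby.* Let $\mathcal C_{\mathbf x}$ be the set of codewords assigned to points of $\mathcal D_{\mathbf x}$. If $\mathbf y$ is assigned to $\mathbf x'\in\mathcal D_{\mathbf x}$, then (b) and the regret bound give

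$$v_{\mathbf y}(\mathbf x')\ge0,\qquad L(\mathbf y)\le J(\mathbf x')+r'.\tag{4.6}$$

Hence $s_{\mathbf y}:=J(\mathbf x)-L(\mathbf y)\ge-\Lambda^3$, and $\mathcal C_{\mathbf x}$ is finite by Kraft's inequality. Moreover,

$$w_{\mathbf y}(\mathbf x)=e^{s_{\mathbf y}+v_{\mathbf y}(\mathbf x)}\ge e^{-\Lambda^3-K\Lambda\sqrt n}>e^{-n^{2/3}}.$$

By (4.5), $\mathbf x\notin F_{\mathbf y}$, so (4.4) holds.

By (a), the Hessian of $u_{\mathbf y}$ is block diagonal and bounded, and then (4.4) gives $|\nabla u_{\mathbf y}(\mathbf x)|\le C\sqrt n$. Both $\Delta u_{\mathbf y}$ and $|\nabla u_{\mathbf y}|^2$ therefore vary by $O(\Lambda\sqrt n)$ over $\mathcal D_{\mathbf x}$. Restriction to a subspace of codimension at most two changes the Laplacian by $O(1)$ and does not lengthen the gradient. So $u_{\mathbf y}$ satisfies (4.1) on $\mathcal D_{\mathbf x}$, with a larger constant.

*Step 3: applying the lemma.* Put $\tilde L(\mathbf y):=\max\{L(\mathbf y),J(\mathbf x)-\Lambda^3\}$. Then (4.6) also holds for $\tilde L$. So the functions $u_{\mathbf y}-\tilde L(\mathbf y)+r'$, $\mathbf y\in\mathcal C_{\mathbf x}$, have nonnegative maximum on $\mathcal D_{\mathbf x}$. Write

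$$\tilde w_{\mathbf y}:=e^{u_{\mathbf y}(\mathbf x)-\tilde L(\mathbf y)}=e^{\min\{s_{\mathbf y},\Lambda^3\}+v_{\mathbf y}(\mathbf x)}\le w_{\mathbf y}(\mathbf x).$$

Since $\epsilon r'\le C$, Lemma 4.1 gives

$$\sum_{\mathbf y\in\mathcal C_{\mathbf x}}\tilde w_{\mathbf y}^{1+\epsilon}\ge c\,e^{-r'}n/\Lambda.$$

The terms with $\tilde w_{\mathbf y}\le e^{-\Lambda^3}$ contribute at most $10e^{-\Lambda^2}$, which is negligible. Each remaining term has $v_{\mathbf y}(\mathbf x)>-2\Lambda^3$, $s_{\mathbf y}\ge-\Lambda^3$ and $s_{\mathbf y}+v_{\mathbf y}(\mathbf x)\le\log10$. It also satisfies $\tilde w_{\mathbf y}^{1+\epsilon}\le2w_{\mathbf y}(\mathbf x)$. Therefore

$$\sum_{\mathbf y\in\mathcal C}w_{\mathbf y}(\mathbf x)\,1\{|v_{\mathbf y}(\mathbf x)|\le3\Lambda^3,\ |J(\mathbf x)-L(\mathbf y)|\le3\Lambda^3\}\ \ge\ c\,e^{-r'}n/\Lambda.$$

*Step 4: averaging.* Integrate this inequality against $P^n$ over the event (4.5), and sum over the tests. By (d) and Kraft's inequality, $cNe^{-r'}n/\Lambda\le K\Lambda^6/n$. Taking logarithms finishes the proof. ∎

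Two standard estimates will be used to check (b) and (d).

**Lemma 4.3.** *(i) Suppose that $|H(\mathbf x)|\le K\sqrt n$, that $n/K\le V(\mathbf x)\le Kn$, and that the third absolute central moments of the $\rho(x_i,Y_i)$ sum to at most $Kn$. Then $Q^n(B(\mathbf x,D))\ge c\,e^{-J(\mathbf x)}/\sqrt n$.*

*(ii) Among $n$ independent random vectors in $\mathbb R^2$, suppose that at least $n/K$ have covariance $\succeq I/K$ and third absolute moment at most $K$. Then their sum lies in any given square of side $s\ge1$ with probability at most $Cs^2/n$.*

*Proof.* (i) With $Z=\sum_i\rho(x_i,Y_i)-nD$, a change of measure gives

$$Q^n(B(\mathbf x,D))=e^{-J(\mathbf x)}E[e^{\lambda Z};Z\le0].$$

By the Berry–Esseen theorem, $\Pr(-s\le Z\le0)\ge(cs-C)/\sqrt n$ for $0<s\le\sqrt n$. Take $s$ to be a large constant.

(ii) By Taylor expansion, the characteristic function of each distinguished vector has modulus at most $e^{-c|\xi|^2}$ for $|\xi|\le c$. Esseen's inequality [3] bounds the probability of any unit square by a constant times the integral, over $|\xi|\le c$, of the modulus of the characteristic function of the sum. This integral is $O(1/n)$. ∎

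## 5 Lower Bounds on the Regret

It remains to construct about $\sqrt n$ tests for each distinguishable $Q$. We use sources for which $Q$ is optimal, or very nearly so, but whose rates differ.

### 5.1 Squared Error

**Proposition 5.1.** *In Setting A, fix $b$ and $k$. If $\Theta\subset\mathcal K_b$ consists of $M$ measures, $1\le M\le n^k$, at pairwise $\|\cdot\|_b$-distance at least $\Lambda^2/\sqrt n$, then*

$$\mathcal R_n(\Theta)\ge\log M+2\Lambda-C\sqrt\Lambda.$$

By (R3), a regular family contains such a set with $M$ of order $(\sqrt n/\Lambda^2)^k$. So the proposition completes the proof of Theorem 3.1.

It also gives a lossy form of Rissanen's converse for most parameters [14]. Fix a code and $\delta>0$, and consider those $\theta$ in the ball of (R3) for which

$$\sup_{\mathbf x}\big[l(\mathbf x)+\log Q_\theta^n(B(\mathbf x,D))\big]\le(k/2+2-\delta)\log n.$$

A maximal $C\Lambda^2/\sqrt n$-separated subset has at most $n^{k/2-\delta+o(1)}$ points. These parameters therefore have outer Lebesgue measure at most $n^{-\delta+o(1)}$.

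To prove the proposition, rescale so that $D=d$, which only changes $b$, and take $\lambda=1/2$. Let $\phi$ be the standard normal density, so that $f=(2\pi)^{d/2}\,Q*\phi$. With $\psi(x):=\log\int e^{\langle x,y\rangle-|y|^2/2}Q(dy)$,

$$\log f=\psi-\tfrac12|x|^2,\qquad a(x,y)=\langle x,y\rangle-\tfrac12|y|^2-\psi(x),\qquad\bar\rho=|x-\nabla\psi|^2+\Delta\psi.$$

The derivatives of $\psi$ are the cumulants of $Q_x$. Those of each fixed positive order are bounded uniformly in $x$ and in $Q\in\mathcal K_b$, and $\Delta\psi>0$.

The obvious source is $Q*\phi$. We perturb it at a frequency so high that Gaussian smoothing erases the perturbation. The next lemma shows that the rate still moves.

**Lemma 5.2.** *Let $F=f\log f$. For all $Q\in\mathcal K_b$ and $\Omega\ge1$,*

$$\gamma:=\max_{|\omega|\ge\Omega}|\hat F(\omega)|\ge e^{-C\Omega}.$$

*Proof.* The function $F$ is Schwartz, with seminorms bounded uniformly on $\mathcal K_b$. Let $F_\Omega$ be the inverse Fourier transform of $\hat F1_{\{|\omega|<\Omega\}}$. It is entire and satisfies $|F_\Omega(z)|\le Ce^{\Omega|z|}$. On $\mathbb R^d$,

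$$|F-F_\Omega|\le\sqrt\gamma\int|\hat F|^{1/2}\le C\sqrt\gamma.$$

Choose a unit vector $w$ such that $\langle Y,w\rangle$ is nonconstant under $Q$. The function $\zeta\mapsto e^{\zeta^2/2}f(\zeta w)$ is entire of exponential type, and its logarithm is strictly convex on $\mathbb R$. By Hadamard's factorization theorem it has a complex zero.

Take a loop based at $0$ that avoids all zeros and winds once around this zero and around no other. Cover it by a chain of overlapping discs $U_0,\dots,U_p$, with $U_0=U_p$ centered at $0$, whose closed doubles contain no zero. Continue $f(\zeta w)\log f(\zeta w)-F_\Omega(\zeta w)$ along the chain. This gives holomorphic functions $h_0,\dots,h_p$, bounded by $e^{C\Omega}$ on the doubled discs.

On the real diameter of $U_0$ we have $|h_0|\le C\sqrt\gamma$. The two-constants theorem [13] says that a function holomorphic and bounded by 1 on $2U$, and bounded by $\delta\le1$ on a fixed segment in $U$, is bounded by $\delta^\kappa$ on $U$. Here $\kappa>0$ depends only on the geometry. Applying it disc by disc gives

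$$|h_0(0)|+|h_p(0)|\le\gamma^{c}e^{C\Omega}.$$

But the logarithm gains a nonzero integer multiple of $2\pi i$ along the loop, so $|h_p(0)-h_0(0)|\ge2\pi f(0)\ge c$. This proves the bound for the given $Q$.

Since $f(\zeta w)$ depends continuously on $Q$, locally uniformly in $\zeta$, the same chain and constants work on a weak neighborhood of $Q$. Compactness of $\mathcal K_b$ gives uniformity. ∎

*Proof of Proposition 5.1.* **The sources.** Put $\Omega=3\sqrt\Lambda$. For each $Q\in\Theta$, choose $|\omega|\ge\Omega$ and a phase $\vartheta$ with

$$\int F(x)\cos(\langle\omega,x\rangle+\vartheta)\,dx=\gamma\ge e^{-C\sqrt\Lambda}.$$

For $0\le t\le\Lambda^{-3}$, let $P$ have density proportional to $(Q*\phi)\,g$, where $g(x)=1+t\cos(\langle\omega,x\rangle+\vartheta)$. Sinusoidal perturbations of this kind are familiar in the study of Gaussian mixtures; see, for example, [12].

If $p(z)$ is $1$, $|z|^2$, or $e^{i\langle\xi,z\rangle}$ with $|\xi|\le b$, the formula for the Fourier transform of $\phi$ gives

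$$\int p(x-y)\phi(x-y)g(x)\,dx=\int p\,\phi+O(n^{-4}),\qquad\text{uniformly in }y.\tag{5.1}$$

Hence $\nu_{\mathbf y}$ has density $(1+o(1))\prod_i\phi(x_i-y_i)g(x_i)$ and total mass $1+o(1)$. This gives (a). It also follows from (5.1) that, under $P^n$,

$$EH=O(1),\qquad EJ=j_Q-(2\pi)^{-d/2}nt\gamma+O(1),$$

where $j_Q$ does not depend on $t$.

Let $t$ run over the multiples of $\Lambda/(\gamma\sqrt n)$ in $[0,\Lambda^{-3}]$. For each $Q$ the resulting means of $J$ are $c\Lambda\sqrt n$ apart. The number $N$ of pairs $(Q,t)$ satisfies

$$M\sqrt n\,e^{-C\sqrt\Lambda}\le N\le n^{k+1}.\tag{5.2}$$

**The sets $G$.** Let $\chi_{\mathbf x}(\xi):=n^{-1}\sum_je^{i\langle\xi,x_j\rangle}$, and let $\Xi$ be a $1/n$-net of $\{|\xi|\le b\}$ of size $O(n^d)$. Let $G$ consist of the strings with

$$\sum_i|x_i|^4\le Cn,\qquad|H|+|J-EJ|\le C\sqrt n,\qquad V\ge cn,\qquad\sum_i\Delta\psi(x_i)\ge cn,$$

$$\max_{\xi\in\Xi}\big|\chi_{\mathbf x}(\xi)-e^{-|\xi|^2/2}\hat Q(\xi)\big|\le\Lambda/\sqrt n.$$

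The variance of $|x-Y|^2$ under $Q_x$ is positive off a hyperplane. By compactness of $\mathcal K_b$, its $P$-mean and that of $\Delta\psi$ are bounded below. So for suitable constants, the inequalities of Chebyshev and Hoeffding, together with (5.1), give $P^n(G)\ge3/4$.

**Condition (b).** If $\mathbf x\in G$ and $\mathbf x'\in\mathcal D_{\mathbf x}$, then $\sum_i|x_i'|^4\le Cn$. The Hessian of $\bar\rho$ is $O(1+|x|)$, so the choice of subspace gives $|H(\mathbf x')-H(\mathbf x)|\le Cn^{1/4}\Lambda^2$.

The summands of $V$ and their gradients are $O(1+|x_i|^2)$, so $V(\mathbf x')\le Cn$ and $|V(\mathbf x')-V(\mathbf x)|\le C\Lambda\sqrt n$. The third absolute central moments are $O(1+|x_i'|^3)$. Thus Lemma 4.3(i) applies at $\mathbf x'$. The bound on $v_{\mathbf y}(\mathbf x)$ follows from the triangle inequality.

**Condition (c).** The sets in (c) and (d) are empty unless $|\mathbf y|\le C\sqrt n$, which we now assume. On $G$ we have $\Delta u_{\mathbf y}=-\sum_i\Delta\psi(x_i)\le-cn$, which is the first part of (4.4). With $\mathbf z=\mathbf x-\mathbf y$, direct calculation gives

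$$\Delta u_{\mathbf y}+|\nabla u_{\mathbf y}|^2-H=\sum_i\Big[d-|z_i|^2+2\langle z_i,\nabla\psi(x_i)\rangle-2\Delta\psi(x_i)\Big]-2\langle\mathbf z,\mathbf y\rangle.$$

Suppose first that $\mathbf z$ is standard normal. The brackets are then independent, bounded by $C(1+|z_i|^2)$, and centered by Gaussian integration by parts. The last term is centered normal with variance $O(n)$. By Bernstein's inequality, the right side exceeds $n/(4\Lambda)$ with probability at most $2e^{-cn/\Lambda^2}$.

Now $\nu_{\mathbf y}\le2e^{tn}N(\mathbf y,I)$, and $|H|\le C\sqrt n$ on $G$. Hence

$$\nu_{\mathbf y}(F_{\mathbf y})\le4\exp(n\Lambda^{-3}-cn\Lambda^{-2})\le e^{-n^{3/4}}.$$

**Condition (d).** At least half of the $y_i$ satisfy $|y_i|\le C$. For these, consider the vector $(|X-y_i|^2,\log f(X))$. Under $N(y_i,I)$ its covariance is nonsingular. Otherwise $\psi$ would be a quadratic polynomial with bounded gradient, contradicting $\Delta\psi>0$. By compactness, the covariance is $\succeq cI$ uniformly.

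The corresponding factor of the normalized measure $\nu_{\mathbf y}$ lies between $\frac12N(y_i,I)$ and $2N(y_i,I)$. So Lemma 4.3(ii) bounds each term in (d) by $C\Lambda^6/n$.

Only one term can matter. For each $Q$, the separation of the means of $J$ makes the event in (d) empty for all but at most one $t$. Further, by (5.1), the mean of $\chi_{\mathbf x}(\xi)$ under the normalized $\nu_{\mathbf y}$ is $e^{-|\xi|^2/2}\chi_{\mathbf y}(\xi)+O(n^{-4})$. Hoeffding's inequality then gives $\nu_{\mathbf y}(G)\le Ce^{-c\Lambda^2}$ unless

$$\max_{\Xi}|\chi_{\mathbf y}-\hat Q|\le C\Lambda/\sqrt n.$$

The functions $\hat Q$ are $b$-Lipschitz and $\Lambda^2/\sqrt n$-separated, so this can hold for at most one $Q$. All the other tests together contribute at most $Cn^{k+1}e^{-c\Lambda^2}$, and (d) follows.

Proposition 4.2 and (5.2) now give the result. ∎

### 5.2 Finite Reproduction Alphabets

We prove the lower bounds in Theorem 3.2, writing $k=|T|-1$. Replace $\rho(x,y)$ by $\rho(\sin x,y)$, with the sine applied to each coordinate. A code for the cube then gives a code for $\mathbb R^d$ with the same regret. All single-letter functions now have bounded derivatives up to order three, and $P_0$ lifts to a law with almost everywhere positive density on $[-\pi/2,\pi/2]^d$.

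Fix a nondegenerate $Q_0$, with its $\lambda$ and $P_0$. We claim that $Q_0$ has a neighborhood $\mathcal U$ with the following property. If $\Theta\cap\mathcal U$ contains $M\ge1$ points at pairwise Euclidean distance at least $\Lambda^2/\sqrt n$, then

$$\mathcal R_n(\Theta)\ge\log M+2\Lambda-8\log\Lambda-C.\tag{5.3}$$

**Consequences of nondegeneracy.** We have the identity

$$\sum_yQ(y)e^{a(x,y)}\equiv1.\tag{5.4}$$

At $Q_0$, linear independence therefore implies that neither $\log f$ nor any $a(\cdot,y)$ is constant. In particular $\rho$ depends on $y$, so $\mathrm{Var}_{Q_x}\rho(x,Y)$ has positive $P_0$-mean.

Also, there is a letter $y^*$ for which $1$, $\rho(\cdot,y^*)$ and $\log f$ are linearly independent. Otherwise every $a(\cdot,y)$ would be a nonconstant affine function of $\log f$. The left side of (5.4) would then be strictly convex in $\log f$, which ranges over an interval, and so could not be constant.

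By continuity, these properties hold uniformly for $Q$ near $Q_0$.

**The tests.** Let $\varphi_Q$ be the vector of functions $((e^{a(\cdot,y)})_{y\in T},\bar\rho,\log f)$. We seek $dP=(1+\langle\beta,\varphi_{Q_0}\rangle)\,dP_0$ such that

$$\int\varphi_Q\,dP=\Big(1,\dots,1,\ D,\ \int\log f\,dP_0+t\Big).$$

This is a linear system for $\beta$. At $Q=Q_0$ and $t=0$, its matrix is a nonsingular Gram matrix and its solution is $\beta=0$. So for $Q$ in some neighborhood $\mathcal U$ and $0\le t\le c$, it has a solution with $\frac12P_0\le P\le2P_0$. By (5.4), $P$ has total mass one.

Each $\nu_{\mathbf y}$ is now a product probability measure, so (a) holds. Under $P^n$ we have $EH=0$ and $EJ=j_Q-nt$, with $j_Q$ independent of $t$. Let $Q$ run over the $M$ given points and $t$ over the multiples of $\Lambda/\sqrt n$ in $[0,c]$. This gives $N\ge cM\sqrt n/\Lambda$ pairs, and $N\le n^{k+1}$.

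Let $G$ consist of the strings with

$$|H|+|J-EJ|\le C\sqrt n,\qquad V\ge cn,\qquad\max_{y\in T}\Big|\frac1n\sum_ie^{a(x_i,y)}-1\Big|\le\frac C{\sqrt n}.$$

By Chebyshev's inequality, $P^n(G)\ge3/4$ for suitable constants. Over $\mathcal D_{\mathbf x}$, the function $H$ varies by $O(\Lambda^2)$, while $V$ and $v_{\mathbf y}$ vary by $O(\Lambda\sqrt n)$. So Lemma 4.3(i) gives (b).

**Conditions (c) and (d).** Let $\pi$ be the empirical distribution of $\mathbf y$, and let $\Gamma\succeq cI$ be the Gram matrix of the functions $e^{a(\cdot,y)}$ in $L^2(P)$. Under $\nu_{\mathbf y}$, the vector $(n^{-1}\sum_ie^{a(x_i,y)})_{y\in T}$ has mean $\Gamma\pi$, whereas $\Gamma Q=(1,\dots,1)$. Hoeffding's inequality gives

$$\nu_{\mathbf y}(G)\le Ce^{-cn|\pi-Q|^2}.\tag{5.5}$$

This proves (c) when $|\pi-Q|>n^{-1/10}$.

Suppose instead that $|\pi-Q|\le n^{-1/10}$. Under $\nu_{\mathbf y}$, both $|\nabla u_{\mathbf y}|^2$ and $\Delta u_{\mathbf y}+|\nabla u_{\mathbf y}|^2$ are sums of bounded independent terms. The first has mean at least $cn$, because no $a(\cdot,y)$ is constant. The second has mean

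$$n\sum_y\pi(y)\int\Delta e^{a(\cdot,y)}\,dP=O(n^{9/10}),$$

since by (5.4) the sum vanishes at $\pi=Q$. Hoeffding's inequality again gives (c).

For (d), (5.5) shows that the tests with $|\pi-Q|>\Lambda/\sqrt n$ contribute $o(1/n)$ in total. At most one $Q$ remains, and for it at most one $t$ gives a nonempty event. In that case $y^*$ occurs at least $cn$ times in $\mathbf y$, so Lemma 4.3(ii) bounds the remaining term by $C\Lambda^6/n$. Proposition 4.2 now yields (5.3).

**Completion of the proof.** For part (ii), take $M$ of order $(\sqrt n/\Lambda^2)^k$ in (5.3).

For part (i), choose a maximal $\Lambda^2/\sqrt n$-separated subset of $\Theta$, with $M'$ points. Finitely many neighborhoods $\mathcal U$ cover the closure of $\Theta$, so (5.3) holds with $M\ge cM'$.

Now group the sum in (1.1) by types. By Pinsker's inequality, the types farther than $\Lambda/\sqrt n$ from $\Theta$ contribute at most $(n+1)^ke^{-c\Lambda^2}$. There are at most $CM'\Lambda^{2k}n^{k/2}$ other types. They stay away from the boundary of the simplex, so by Stirling's formula each contributes at most $Cn^{-k/2}$. Thus $\mathcal S_n(\Theta)\le\log M'+2k\log\Lambda+C$, and part (i) follows. ∎

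## 6 Conclusions

For deterministic codes in Settings A and B, and under the stated regularity conditions, we have determined the coefficient of $\log n$ in the lossy codes-measures correspondence and in the regret relative to lossy maximum likelihood. The parameter costs $(k/2)\log n$, as it does without distortion. Lossy description adds $2\log n$, whatever the model. For nondegenerate families on a finite reproduction alphabet, this takes the form of an identity between lossy and lossless stochastic complexity, up to $O(\log\log n)$ (Theorem 3.2).

Three questions remain open. Lemma 4.1 moves the source string continuously, so we do not know whether the same converse holds for finite source alphabets. Our lower bounds do not treat families with memory. And in Theorem 3.1 we have not identified the next term, which lies between $-C\sqrt{\log n}$ and $\log\log n+C$.
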